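\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{\scshape Internal versus External Exogeneity:\\ How Many Series Certify a Shock?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks when a shock that is unpredictable from the variables in a model must also be unpredictable from every omitted variable. The economy is linear and possibly non-invertible, with $q$ non-Gaussian structural shocks and $d$ observed series. When the shocks may share persistent stochastic volatility of unknown form, about $\sqrt{6q}$ series are necessary and sufficient. If $d\geq\sqrt{6q}-1$, the implication holds in almost every VARMA model, for all nondegenerate volatility processes. If $d\leq\sqrt{6q}-9/2$, it fails in almost every model for some such process. When the shocks are independent, two series suffice for any $q$. Both positive results follow from constructing, out of the observed series alone, an exactly valid instrument for each structural shock. As a consequence, an omnibus test of weak exogeneity that uses only the model's own variables is consistent against every omitted variable.
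\end{abstract}

\section{Introduction}\label{sec:intro}

Impulse response analysis treats an estimated shock as news. The interpretation requires that economic agents could not forecast the shock, whereas the econometrician can only check that a few observed series do not forecast it. Andriollo (2026) calls these two properties external and internal exogeneity. He formulates the specification problem as a null of weak exogeneity, $\E[X_t|X_{t-1},Z_{t-1},X_{t-2},Z_{t-2},\dots]=0$, where $X$ is the shock and $Z$ is a chosen set of omitted variables.

A rejection of this null is easy to interpret. The meaning of the null itself is less clear, because the list of omitted variables is never complete. If the shock is weakly exogenous with respect to eight macroeconomic factors, a ninth might still predict it. In a Gaussian economy nothing rules this out: a Wold innovation is independent of the observed past, however much of it consists of old structural shocks (Lippi and Reichlin, 1994). This paper asks whether, outside the Gaussian case, a finite list of series can stand in for all the others, and how long the list must be.

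Chen, Choi and Escanciano (2017) give an answer for VARMA models with as many shocks as series. With i.i.d.\ non-Gaussian shocks, and under a cumulant condition, the Wold innovations are martingale differences only if the model is fundamental. Two features of the omitted variable problem lie outside that setting. First, a small model typically has fewer series than the economy has shocks. Second, macroeconomic shocks share persistent volatility, so they are independent neither over time nor of each other (Montiel Olea, Plagborg-M\o ller and Qian, 2022).

The main result allows both features. Let there be $q$ shocks and $d$ series, and leave the joint law of the volatilities unspecified, apart from a moment condition and a nondegeneracy condition. If
\[
6q\leq (d+1)(d+2),\qquad (d,q)\neq(5,7),
\]
then, in almost every VARMA model, weak exogeneity with respect to the $d$ series implies exogeneity with respect to all past information (Theorems \ref{thm:vol} and \ref{thm:count}). If instead
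\[
6q\geq (d+2)(d+7),
\]
then almost every model admits a volatility process under which some series is weakly exogenous although agents know it one period in advance. For each $q$, at most three values of $d$ lie between the two regimes. Dependence among the shocks is what makes the number grow with $q$. With independent shocks, two series suffice (Theorem \ref{thm:indep}).

The positive results rest on a stronger fact. With more shocks than series, no linear filter of the data recovers the vector of shocks. Nevertheless, for each shock there is a \emph{nonlinear} function of current and past observations that is correlated with that shock and with no other shock at any date. This paper calls it an internal instrument. Its lags reveal the entire predictable part of any candidate shock.

\textsc{Literature.} This paper relates to three strands of literature. The first tests fundamentalness with outside information (Giannone and Reichlin, 2006; Forni and Gambetti, 2014; Plagborg-M\o ller and Wolf, 2022; Andriollo, 2026). The second tests it through nonlinear predictability (Rosenblatt, 2000; Hamidi Sahneh, 2015; Chen, Choi and Escanciano, 2017). These are the closest results, and they concern square systems. Their conditions on the shocks and those used here are not nested. The third studies identification from higher moments, in square VARMA models (Gouri\'eroux, Monfort and Renne, 2020; Velasco, 2023), in invertible models with dependent shocks (Lewis, 2021; Mesters and Zwiernik, 2024), and in static mixtures of many independent sources (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). The last of these also uses algebraic geometry to count sources. To my knowledge, neither the equivalence of the two exogeneity notions for $q>d$ nor its threshold has been established before.

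Several tools are borrowed. Products of observables serve as instruments in Geary (1942) and Lewbel (1997). The threshold uses theorems of Alexander and Hirschowitz (1995) and Conca, Trung and Valla (2001). The independent case combines the differencing method of Kagan, Linnik and Rao (1973) with the paving theorem of Marcus, Spielman and Srivastava (2015).

\textsc{Outline.} Section \ref{sec:frame} introduces internal instruments. Section \ref{sec:theory} states the theorems. Section \ref{sec:app} applies them to testing. Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{app:A}--\ref{app:C}.

\section{Exogeneity and Internal Instruments}\label{sec:frame}

Section \ref{sec:prelim} sets out the model and the two hypotheses. Section \ref{sec:instr} shows that an internal instrument makes them equivalent.

\subsection{Preliminaries and a Discussion on Omitted Variables}\label{sec:prelim}

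Let $\F_t$ be all the information in the economy at date $t$. The structural shocks $\epsilon_t\in\R^q$ form a strictly stationary adapted process with $\E[\epsilon_t|\F_{t-1}]=0$ and $\E[\epsilon_t\epsilon_t']=I_q$. The econometrician observes $d\geq2$ series,
\begin{equation}\label{eq:model}
W_t=B(L)\epsilon_t=\sum_{j\geq0}B_j\epsilon_{t-j},\qquad \sum_{j\geq0}\|B_j\|^2<\infty .
\end{equation}
The $k$th columns of $B_j$ and $B(z)$ are $b_{k,j}$ and $b_k(z)$, with $b_{k,j}=0$ for $j<0$. Invertibility is not assumed, and $q$ may exceed $d$.

A \emph{candidate shock} is a scalar, adapted, square-integrable process $X$ whose full-information forecast is linear in past shocks:
\begin{equation}\label{eq:cand}
\bar X_t:=\E[X_t|\F_{t-1}]=\sum_{j\geq1}a_j'\epsilon_{t-j},\qquad\sum_{j\geq1}\|a_j\|^2<\infty .
\end{equation}
This covers the population residuals of any VAR in $W$, correctly specified or not. It also covers outside proxies that combine current and past shocks with unpredictable noise. Let $\I(t-1)$ be generated by $\{X_s,W_s;s<t\}$. The hypotheses of weak (internal) and external exogeneity are
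\begin{equation}\label{eq:nulls}
\mathcal H_0:\ \E[X_t|\I(t-1)]=0,\qquad\qquad \mathcal H_0^{*}:\ \E[X_t|\F_{t-1}]=0 .
\end{equation}
The first is the null of Andriollo (2026), with $W$ collecting all the series that are used. The second states that this null continues to hold after adding \emph{any} adapted process $Z$, observed or not. Neither restricts how $X$ affects future variables.

Clearly $\mathcal H_0^*$ implies $\mathcal H_0$. For i.i.d.\ Gaussian shocks and $q>d$, the converse is always false. Take $\beta\neq0$ with $B_0\beta=0$ and set $X_t=\beta'\epsilon_{t-1}$. This series is independent of $\I(t-1)$, yet it is known at date $t-1$.

\subsection{An Internal Instrument}\label{sec:instr}

An \emph{internal instrument} is a time-invariant function $\zeta_t\in\R^q$ of $(W_t,W_{t-1},\dots)$ such that
\begin{equation}\label{eq:instr}
\E[\epsilon_s\zeta_t']=I_q\,\one\{s=t\}\qquad\text{for all }s,t .
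\end{equation}
We require either $\zeta_t\in L^2$, or $\zeta_t\in L^{4/3}$ and $\epsilon_t\in L^4$. Eq.~(\ref{eq:instr}) comprises the relevance, contemporaneous exogeneity and lead-lag exogeneity conditions that Stock and Watson (2018) impose on external instruments.

\begin{prop}\label{prop:equiv}
Suppose an internal instrument exists. Then every candidate shock satisfies
\[
a_j=\E\big[\,\E[X_t|\I(t-1)]\,\zeta_{t-j}\big],\qquad j\geq1 .
\]
In particular, $\mathcal H_0$ and $\mathcal H_0^*$ are equivalent.
\end{prop}

When $\Gamma_{X\zeta}(j)=\E[X_t\zeta_{t-j}]$ exists, Proposition \ref{prop:equiv} gives
\[
\sum_{j\geq1}\|\Gamma_{X\zeta}(j)\|^2=\mathrm{Var}\big(\E[X_t|\F_{t-1}]\big).
\]
The left side is the population Portmanteau criterion with $\zeta$ as the omitted variable. The right side is the variance that all omitted variables together can predict.

As an example, let $W_t=\epsilon_t+\theta\epsilon_{t-1}$ be scalar, with i.i.d.\ skewed shocks having four moments. For $|\theta|>1$ the model is not invertible. However, $W_t$ and $W_t-\theta W_{t-1}=\epsilon_t-\theta^2\epsilon_{t-2}$ have only $\epsilon_t$ in common. Hence $\zeta_t=W_t(W_t-\theta W_{t-1})/\E[\epsilon_t^3]$ satisfies Eq.~(\ref{eq:instr}).

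\section{Main Theory}\label{sec:theory}

Section \ref{sec:vol} constructs instruments under common volatility. Section \ref{sec:count} determines how many series this requires. Section \ref{sec:indep} treats independent shocks.

\subsection{Shocks with Common Volatility}\label{sec:vol}

Define the co-kurtosis coefficients
\[
\gamma_{kl}(n)=\mathrm{Cov}(\epsilon_{k,t}^2,\epsilon_{l,t-n}^2)\quad\text{for }(l,n)\neq(k,0),\qquad
\gamma_{kk}(0)=\tfrac13\E[\epsilon_{k,t}^4]-1 .
\]

\begin{assum}\label{as:vol}
The shocks have finite fourth moments, and:
\begin{enumerate}[i)]
\item $\E[\epsilon_{k_1,t_1}\epsilon_{k_2,t_2}\epsilon_{k_3,t_3}\epsilon_{k_4,t_4}]=0$ whenever one pair $(k_m,t_m)$ differs from each of the other three;
\item the only absolutely summable array $\{y_{k,n};n\geq0\}$ such that $\sum_{k}\sum_{n\geq0}\gamma_{kl}(h-n)y_{k,n}=0$ for all $l$ and all $h\geq0$ is zero.
\end{enumerate}
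\end{assum}

The leading case is $\epsilon_{k,t}=\sigma_{k,t}\eta_{k,t}$. Here the $\eta_{k,t}$ are standardized, mutually independent and identically distributed over time, and $\{\sigma_t\}$ is \emph{any} stationary vector process independent of $\eta$, with $\E[\sigma_{k,t}^2]=1$. Given four moments, part i) holds by conditioning on $\sigma$. For part ii), note that
\begin{equation}\label{eq:pd}
\sum_{k,l,n,h}y_{k,n}\gamma_{kl}(h-n)y_{l,h}
=\mathrm{Var}\Big(\sum_{k,n}y_{k,n}\sigma_{k,-n}^2\Big)+\frac13\sum_{k,n}y_{k,n}^2\,\E[\sigma_{k,0}^4]\,\big(\E[\eta_{k,0}^4]-3\big).
\end{equation}
With leptokurtic innovations, such as Student-$t$, part ii) thus holds for every volatility process, including a single common factor. With Gaussian innovations, it holds if current and past variances obey no exact linear relation. No mixing is required.

Part i) is a dynamic version of the reflectional invariance restriction of Mesters and Zwiernik (2024). It generally excludes leverage effects. Part ii) excludes the Gaussian example of Section \ref{sec:prelim}.

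The second assumption is a rank condition. Call a complex $d\times q$ matrix with columns $b_1,\dots,b_q$ \emph{nondefective} if the linear map
\begin{equation}\label{eq:terr}
(u_k,v_k,w_k)_{k\leq q}\ \longmapsto\ \sum_{k=1}^q\big(u_k\otimes b_k\otimes b_k+b_k\otimes v_k\otimes b_k+b_k\otimes b_k\otimes w_k\big)
\end{equation}
on $\C^{3dq}$ has rank $q(3d-2)$, its largest possible value. Equivalently, all $b_k\neq0$, and the sum vanishes only when $u_k,v_k,w_k$ are multiples of $b_k$ with $u_k+v_k+w_k=0$ for each $k$. This is Terracini's condition from the theory of tensor decompositions. It holds for matrices of full column rank, and it is unchanged by left multiplication by an invertible matrix.

\begin{assum}\label{as:rank}
$\|B_j\|$ decays geometrically. Every complex $\lambda$ with $|\lambda|\leq1$ has a square root and a cube root at which $B(\cdot)$ is nondefective.
\end{assum}

Assumption \ref{as:rank} holds if $B(z)$ is nondefective throughout the closed unit disc. It also allows isolated nonzero points of rank failure, such as the roots of a non-invertible square model, unless they include all the square roots or all the cube roots of one number.

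\begin{theo}\label{thm:vol}
Suppose Assumptions \ref{as:vol} and \ref{as:rank} hold. There are an integer $p$, a finite vector $H_t$ of cubic polynomials in $(W_t,\dots,W_{t-p})$, and geometrically decaying matrices $G_n$, such that
\[
\zeta_t=\sum_{n\geq0}G_n'H_{t-n}
\]
is an internal instrument. Consequently, $\mathcal H_0$ and $\mathcal H_0^*$ are equivalent for every candidate shock.
\end{theo}

Two remarks follow. First, a candidate shock with four moments is externally exogenous if and only if it is uncorrelated with all lags of $H_t$. A finite list of variables built from the data thus replaces the open-ended list of omitted variables. Second, the result applies to one shock at a time. A single weakly exogenous combination of Wold innovations consists of current structural shocks only, even if the other innovations do not.

\subsection{The Number of Series}\label{sec:count}

The source of the threshold can be seen in the static case $W_t=B_0\epsilon_t$. Put $x_k=v'b_{k,0}$ for $v\in\R^d$. If $\E[\beta'\epsilon_t|W_t]=0$, the fourth cumulant of $\beta'\epsilon_t$ with three copies of $v'W_t$ is zero. Under Assumption \ref{as:vol}, this reads
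\begin{equation}\label{eq:cubic}
\sum_{l=1}^q L_l(v)\,x_l^2=0\quad\text{for all }v,\qquad L_l(v)=\sum_{k=1}^q\beta_kx_k\gamma_{kl}(0).
\end{equation}
The linear forms $L_l$ have $dq$ coefficients, while a cubic form has $d(d+1)(d+2)/6$. When the first number is the smaller, one expects Eq.~(\ref{eq:cubic}) to force $L_l=0$. When it is the larger, there is room for the volatilities to produce cancellation.

\begin{theo}\label{thm:count}
\leavevmode
\begin{enumerate}[i)]
\item Suppose $6q\leq(d+1)(d+2)$ and $(d,q)\neq(5,7)$. Let $B(z)=\Phi(z)^{-1}\Theta(z)$, where $\Phi$ is any $d\times d$ matrix polynomial that is nonsingular on the closed unit disc, and $\Theta(z)=\sum_{j=0}^{n}\Theta_jz^j$ has any fixed order $n\geq0$. Assumption \ref{as:rank} holds for Lebesgue-almost every $(\Theta_0,\dots,\Theta_n)$. In these models, $\mathcal H_0$ implies $\mathcal H_0^*$ for every shock process satisfying Assumption \ref{as:vol} and every candidate shock.
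\item Suppose $6q\geq(d+2)(d+7)$. For Lebesgue-almost every $B_0$, there are a shock process satisfying Assumption \ref{as:vol} and a vector $\beta\neq0$ such that, for all choices of $B_1,B_2,\dots$, the series $X_t=\beta'\epsilon_{t-1}$ satisfies $\mathcal H_0$. The shocks can be taken i.i.d.\ over time, with Gaussian innovations and variances bounded away from zero and infinity.
\end{enumerate}
\end{theo}

Part i) applies when $d\geq\sqrt{6q}-1$, and part ii) when $d\leq\sqrt{6q}-9/2$. If part ii) does not apply to $d$, then $(d+4)(d+5)>6q$, so part i) applies to $d+3$. The at most three intermediate values are left open.

Part ii) is not a limitation of fourth moments. The whole conditional mean of $X_t$ vanishes, so no function of the observed past detects the violation of $\mathcal H_0^*$. Up to three series, cubic polynomials are therefore as informative for this purpose as arbitrary nonlinear functions.

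\subsection{Independent Shocks}\label{sec:indep}

\begin{theo}\label{thm:indep}
Suppose the variables $\epsilon_{k,t}$ are independent across $k$ and $t$, and none is Gaussian. Suppose the columns of $B_0$ are nonzero and no two are proportional. Then a bounded internal instrument exists. Consequently, $\mathcal H_0$ and $\mathcal H_0^*$ are equivalent for every candidate shock.
\end{theo}

The condition on $B_0$ holds almost everywhere as soon as $d=2$, for any $q$. Theorem \ref{thm:indep} needs only second moments and square-summable responses. It allows long memory and places no restriction on the zeros of $B(z)$ away from the origin. Comparison with Theorem \ref{thm:count} gives the cost of robustness to common volatility: the required number of series rises from two to about $\sqrt{6q}$.

\section{Application}\label{sec:app}

Section \ref{sec:test} turns the equivalence into a test. Section \ref{sec:epu} relates the counts to an empirical setting.

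\subsection{Testing against All Omitted Variables}\label{sec:test}

The instruments depend on the unknown model, but a test does not need to estimate them. Any omnibus test of $\mathcal H_0$ will do. For completeness, we give one of the type introduced by Bierens (1982) and extended to the infinite past by de Jong (1996). The construction is standard, and only its consistency against $\mathcal H_0^*$ is new.

Let $X_t=y_t-\pi'R_t$ be a candidate shock. Here $y_t$ is observed, $R_t$ is a finite (possibly empty) vector of lags of $W$, and $\pi$ is the population least squares coefficient. Let $M$ be the $T\times T$ residual-maker matrix of the regressors, $\widehat X=My$, and $D=\mathrm{diag}(\widehat X)$. Set $V_t=(y_t,W_t')'$. For fixed, positive and summable weights $\omega(j)$, define
\[
\mathcal S_T=\frac1T\widehat X'K\widehat X,\qquad K_{st}=\exp\Big\{-\frac12\sum_{j\geq1}\omega(j)\|V_{s-j}-V_{t-j}\|^2\Big\},
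\]
with values of $V$ before date 1 replaced by zero in $K$. Let $\widehat\lambda_m$ be the eigenvalues of $T^{-1}DMKMD$. Let $c_T$ be the $1-\alpha$ quantile of $\sum_m\widehat\lambda_m\chi^2_{1,m}$, with independent chi-squared variables.

\begin{prop}\label{prop:test}
Suppose $V$ is stationary and ergodic with four moments, $\E[R_tR_t']$ is nonsingular, and $\E[X_t^2|\I(t-1)]>0$ almost surely. Suppose the conditions of Theorem \ref{thm:vol} or of Theorem \ref{thm:indep} hold. Then $\Pr(\mathcal S_T>c_T)\to\alpha$ under $\mathcal H_0^*$, and $\Pr(\mathcal S_T>c_T)\to1$ whenever $\mathcal H_0^*$ fails.
\end{prop}

The size statement does not use the structural conditions. The consistency statement is pointwise, and power can be low when the shocks are nearly Gaussian.

\subsection{Economic Policy Uncertainty Shocks}\label{sec:epu}

Andriollo (2026) examines the shock of Baker, Bloom and Davis (2016), obtained from a VAR in five series, against eight macroeconomic factors. With the five series alone, Theorem \ref{thm:count} covers generic economies with up to 6 shocks, and it gives counterexamples from 14 shocks on. With all thirteen series, the two numbers are 35 and 50. If the shocks are independent, two series already cover any number. The factors thus matter beyond their own linear predictive content, since they enlarge the class of economies in which no further variable needs to be considered. No new data analysis is attempted here.

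\section{Conclusion}\label{sec:concl}

This paper shows that weak exogeneity with respect to a few series can imply exogeneity with respect to all omitted variables, even when shocks outnumber series and the model is not invertible. Two series suffice for independent non-Gaussian shocks. Under common volatility of unknown form, the generic requirement is $\sqrt{6q}$ series, up to an additive constant. Estimation of the internal instruments, leverage effects, and the exact threshold remain open.

\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alexander, J. and A. Hirschowitz (1995): ``Polynomial interpolation in several variables,'' \emph{J. Algebraic Geom.}, 4, 201--222.
\item Andriollo, A. (2026): ``Causality versus serial correlation: an asymmetric Portmanteau test,'' arXiv:2606.07715.
\item Baker, S., N. Bloom and S. Davis (2016): ``Measuring economic policy uncertainty,'' \emph{Q. J. Econ.}, 131, 1593--1636.
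\item Bierens, H. (1982): ``Consistent model specification tests,'' \emph{J. Econometrics}, 20, 105--134.
\item Chen, B., J. Choi and J. C. Escanciano (2017): ``Testing for fundamental vector moving average representations,'' \emph{Quant. Econ.}, 8, 149--180.
\item Conca, A., N. V. Trung and G. Valla (2001): ``Koszul property for points in projective spaces,'' \emph{Math. Scand.}, 89, 201--216.
\item de Jong, R. (1996): ``The Bierens test under data dependence,'' \emph{J. Econometrics}, 72, 1--32.
\item Eriksson, J. and V. Koivunen (2004): ``Identifiability, separability, and uniqueness of linear ICA models,'' \emph{IEEE Signal Process. Lett.}, 11, 601--604.
\item Forni, M. and L. Gambetti (2014): ``Sufficient information in structural VARs,'' \emph{J. Monetary Econ.}, 66, 124--136.
\item Geary, R. (1942): ``Inherent relations between random variables,'' \emph{Proc. R. Irish Acad. A}, 47, 63--76.
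\item Giannone, D. and L. Reichlin (2006): ``Does information help recovering structural shocks from past observations?'' \emph{J. Eur. Econ. Assoc.}, 4, 455--465.
\item Gouri\'eroux, C., A. Monfort and J.-P. Renne (2020): ``Identification and estimation in non-fundamental structural VARMA models,'' \emph{Rev. Econ. Stud.}, 87, 1915--1953.
\item Hamidi Sahneh, M. (2015): ``Are the shocks obtained from SVAR fundamental?'' MPRA Paper 65126.
\item Kagan, A., Yu. Linnik and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}, Wiley.
\item Lewbel, A. (1997): ``Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D,'' \emph{Econometrica}, 65, 1201--1213.
\item Lewis, D. (2021): ``Identifying shocks via time-varying volatility,'' \emph{Rev. Econ. Stud.}, 88, 3086--3124.
\item Lippi, M. and L. Reichlin (1994): ``VAR analysis, nonfundamental representations, Blaschke matrices,'' \emph{J. Econometrics}, 63, 307--325.
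\item Marcus, A., D. Spielman and N. Srivastava (2015): ``Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. Math.}, 182, 327--350.
\item Mesters, G. and P. Zwiernik (2024): ``Non-independent components analysis,'' \emph{Ann. Statist.}, 52; arXiv:2206.13668.
\item Montiel Olea, J. L., M. Plagborg-M\o ller and E. Qian (2022): ``SVAR identification from higher moments: has the simultaneous causality problem been solved?'' \emph{AEA Papers Proc.}, 112, 481--485.
\item Plagborg-M\o ller, M. and C. Wolf (2022): ``Instrumental variable identification of dynamic variance decompositions,'' \emph{J. Polit. Econ.}, 130, 2164--2202.
\item Rosenblatt, M. (2000): \emph{Gaussian and Non-Gaussian Linear Time Series and Random Fields}, Springer.
\item Stock, J. and M. Watson (2018): ``Identification and estimation of dynamic causal effects in macroeconomics using external instruments,'' \emph{Econ. J.}, 128, 917--948.
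\item Velasco, C. (2023): ``Identification and estimation of structural VARMA models using higher order dynamics,'' \emph{J. Bus. Econ. Statist.}, 41; arXiv:2009.04428.
\item Wang, K. and A. Seigal (2024): ``Identifiability of overcomplete independent component analysis,'' arXiv:2401.14709.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Proposition \ref{prop:equiv} and Theorem \ref{thm:vol}}\label{app:A}

\subsection{Proof of Proposition \ref{prop:equiv}}

The series in Eq.~(\ref{eq:cand}) converges in $L^2$. If $\epsilon_t\in L^4$, it also converges in $L^4$, by Burkholder's inequality. H\"older's inequality and Eq.~(\ref{eq:instr}) give $\E[\bar X_t\zeta_{t-j}]=a_j$. Since $\zeta_{t-j}$ is $\I(t-1)$-measurable and $\E[\bar X_t|\I(t-1)]=\E[X_t|\I(t-1)]$, the formula follows. Under $\mathcal H_0$ it gives $a_j=0$ for all $j\geq1$, which is $\mathcal H_0^*$. \qed

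\subsection{Two Lemmas}

Call a sequence \emph{geometric} if it is $O(r^{-|j|})$ for some $r>1$. Throughout, $0^0=1$.

\begin{lemma}\label{lem:inv}
Consider a family of geometric sequences $(p_j)_{j\geq0}$ in $\R^q$. Suppose that, for each $|\lambda|\leq1$, the vectors $\sum_jp_j\lambda^j$ span $\C^q$. Then there are $N<\infty$ members, forming the columns of $q\times N$ matrices $P_j$, and a geometric sequence of real $N\times q$ matrices $G_n$, such that
\[
\sum_{n=0}^{j}P_{j-n}G_n=I_q\,\one\{j=0\},\qquad j\geq0 .
\]
\end{lemma}

\begin{proof}
Spanning is an open condition in $\lambda$. By compactness, finitely many members give a matrix $P(\lambda)=\sum_jP_j\lambda^j$ of rank $q$ on the closed disc. Let $\Delta_s$ be its $q\times q$ minors that are not identically zero. They are analytic near the closed disc and have no common zero in it. Each is the product of a polynomial with all roots in the closed disc and an analytic function with no zero there. These polynomials have no common root, so Euclid's algorithm yields functions $g_s$, analytic near the closed disc, with $\sum_sg_s\Delta_s=1$. Cramer's rule yields analytic matrices $A_s$ with $PA_s=\Delta_sI_q$. Thus $G=\sum_sg_sA_s$ satisfies $PG=I_q$. Take $G_n$ to be the real parts of its Taylor coefficients.
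\end{proof}

\begin{lemma}\label{lem:pairs}
For integers $m_2,m_3\geq0$ and coordinates $e,f\leq d$, define $p_j\in\R^q$ by
\[
p_{l,j}=(b_{l,j-m_2})_e\,(b_{l,j-m_3})_f,\qquad l\leq q .
\]
Under Assumption \ref{as:rank}, this family satisfies the hypothesis of Lemma \ref{lem:inv}.
\end{lemma}

\begin{proof}
For a nondefective matrix, the tensors $b_l\otimes b_l$ are linearly independent. Indeed, if $\sum_l\xi_lb_l\otimes b_l=0$ and $u\neq0$, then $(\xi_lu,0,0)_l$ is in the kernel of the map (\ref{eq:terr}), so $\xi_lu=0$.

Suppose the vectors do not span at $\lambda$. Then, for some $\xi\neq0$ in $\C^q$,
\[
\sum_{l,j}\xi_l\lambda^j\,b_{l,j-m_2}\otimes b_{l,j-m_3}=0\qquad\text{for all }m_2,m_3\geq0 .
\]
If $\lambda=0$, the choice $m_2=m_3=0$ gives $\sum_l\xi_lb_{l,0}\otimes b_{l,0}=0$, which is impossible because $B_0$ is nondefective. Otherwise choose $\mu^2=\lambda$ with $B(\mu)$ nondefective, and put $\tilde b_{l,j}=\mu^jb_{l,j}$. Dividing by $\mu^{m_2+m_3}$ gives $\sum_{l,j}\xi_l\tilde b_{l,j}\otimes\tilde b_{l,j+n}=0$ for all $n\in\Z$. Summing over $n$ gives $\sum_l\xi_lb_l(\mu)\otimes b_l(\mu)=0$, again a contradiction.
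\end{proof}

\subsection{Proof of Theorem \ref{thm:vol}}

The proof has five parts.

\emph{Part 1: Reduction to a spanning property.} For $m=(m_1,m_2,m_3)$ with nonnegative entries, let $H_t(m)$ be the $d\times d\times d$ array with entries
\[
U_1U_2U_3-U_1\E[U_2U_3]-U_2\E[U_1U_3]-U_3\E[U_1U_2],
\]
where $U_i$ ranges over the coordinates of $W_{t-m_i}$. Multiplying such an entry by a shock and taking expectations gives the joint cumulant of the shock and $U_1,U_2,U_3$. By Assumption \ref{as:vol}i), a fourth cumulant of shocks vanishes unless the indices form two pairs. It equals $\gamma_{kl}(j-n)$ for distinct pairs $(k,-n)$ and $(l,-j)$, and $3\gamma_{kk}(0)$ when all four indices coincide. Since $W_{-m_i}=\sum_{l,j}b_{l,j-m_i}\epsilon_{l,-j}$, multilinearity gives
\begin{align}
\E[\epsilon_{k,-n}H_0(m)]=\sum_{l,j}\gamma_{kl}(j-n)\big\{&b_{k,n-m_1}\otimes b_{l,j-m_2}\otimes b_{l,j-m_3}\nonumber\\
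&+b_{l,j-m_1}\otimes b_{k,n-m_2}\otimes b_{l,j-m_3}\label{eq:cum}\\
&+b_{l,j-m_1}\otimes b_{l,j-m_2}\otimes b_{k,n-m_3}\big\}.\nonumber
\end{align}
The coefficients $\gamma$ are bounded. Hence, for each entry $H$ of each $H_0(m)$, the sequence $(\E[\epsilon_{-n}H])_{n\geq0}$ is geometric.

It suffices to show that this family satisfies the hypothesis of Lemma \ref{lem:inv}. The lemma then gives a finite vector $H_t$ of such entries, with $P_j=\E[\epsilon_{t-j}H_t']$, and matrices $G_n$. The series $\zeta_t=\sum_nG_n'H_{t-n}$ converges in $L^{4/3}$. Since $\E[\epsilon_sH_t']=0$ for $s>t$, we obtain $\E[\epsilon_{t-j}\zeta_t']=\sum_{n=0}^jP_{j-n}G_n$ for $j\geq0$, and zero for $j<0$. This is Eq.~(\ref{eq:instr}).

Fix therefore $|\lambda|\leq1$ and $\xi\in\C^q$ such that $\sum_{k}\sum_{n\geq0}\xi_k\lambda^n\E[\epsilon_{k,-n}H_0(m)]=0$ for all $m$. We must show that $\xi=0$. Define the bounded sequences
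\[
\rho_l(h)=\sum_k\sum_{n\geq0}\gamma_{kl}(h-n)\,\xi_k\lambda^nb_{k,n}\in\C^d,\qquad h\in\Z .
\]
By Eq.~(\ref{eq:cum}), for all $m$ with nonnegative entries,
\begin{align}
\sum_{l,j}\big\{&\lambda^{m_1}\rho_l(j-m_1)\otimes b_{l,j-m_2}\otimes b_{l,j-m_3}
+\lambda^{m_2}b_{l,j-m_1}\otimes\rho_l(j-m_2)\otimes b_{l,j-m_3}\nonumber\\
&+\lambda^{m_3}b_{l,j-m_1}\otimes b_{l,j-m_2}\otimes\rho_l(j-m_3)\big\}=0 .\label{eq:key}
\end{align}
We will deduce that $\rho_l(h)=0$ for all $l$ and all $h\geq0$. Assumption \ref{as:vol}ii), applied to the real and imaginary parts of each coordinate, then gives $\xi_k\lambda^nb_{k,n}=0$. Taking $n=0$ and using $b_{k,0}\neq0$ yields $\xi=0$.

\emph{Part 2: An inversion formula.} By Lemmas \ref{lem:inv} and \ref{lem:pairs}, there are finitely many sequences $p^{(s)}$ from Lemma \ref{lem:pairs}, with lags $(m_2^s,m_3^s)$, and geometric coefficients $g_{s,k,n}$, such that
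\[
\sum_s\sum_{n\geq0}p^{(s)}_{l,j-n}\,g_{s,k,n}=\one\{l=k,\ j=0\}.
\]
Put $Q_s(h)=\sum_{l,j}\rho_l(j+h)p^{(s)}_{l,j}$. All sums converge absolutely, so
\begin{equation}\label{eq:invert}
\rho_k(h)=\sum_s\sum_{n\geq0}g_{s,k,n}\,Q_s(h+n),\qquad h\in\Z .
\end{equation}
Fix $r>1$ with $\|B_j\|\leq Cr^{-j}$ and $|g_{s,k,n}|\leq Cr^{-2n}$. Below, $C$ denotes constants that do not depend on $h$.

\emph{Part 3: The case $\lambda=0$.} Take $m=(0,m_2^s+h,m_3^s+h)$ in Eq.~(\ref{eq:key}), with $h\geq1$. The second and third terms vanish, so $Q_s(h)=0$. By Eq.~(\ref{eq:invert}), $\rho_k(h)=0$ for all $h\geq1$. Next take $m=(0,0,0)$. Only $j=0$ contributes, and Eq.~(\ref{eq:key}) says that $(\rho_l(0),\rho_l(0),\rho_l(0))_l$ is in the kernel of the map (\ref{eq:terr}) for $B_0$. Hence $3\rho_l(0)=0$, as required.

\emph{Part 4: Decay when $\lambda\neq0$.} Adding one to each $m_i$ multiplies the left side of Eq.~(\ref{eq:key}) by $\lambda$. The equation therefore holds for all $m\in\Z^3$. Take $m=(-h,m_2^s,m_3^s)$. The first term contains $\lambda^{-h}Q_s(h)$ among its entries. Because $\rho$ is bounded, the other two terms have norm at most
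\[
C\sum_j\|B_{j+h}\|\big(\|B_{j-m_2^s}\|+\|B_{j-m_3^s}\|\big)\leq Cr^{-|h|}.
\]
Thus $\|Q_s(h)\|\leq C|\lambda|^hr^{-|h|}$. By Eq.~(\ref{eq:invert}),
\[
\|\rho_k(h)\|\leq C\sum_{n\geq0}r^{-2n}|\lambda|^{h+n}r^{-|h+n|}\leq C|\lambda|^hr^{-|h|}.
\]
Writing $\|\rho\|=\|\rho\|^{2/3}\|\rho\|^{1/3}$ and using boundedness once more,
\begin{equation}\label{eq:decay}
\|\rho_k(h)\|\leq C|\lambda|^{2h/3}r^{-2|h|/3},\qquad h\in\Z .
\end{equation}

\emph{Part 5: Conclusion when $\lambda\neq0$.} Choose $\mu^3=\lambda$ with $B(\mu)$ nondefective. Put $\tilde\rho_l(h)=\mu^{-2h}\rho_l(h)$ and $\tilde b_{l,j}=\mu^jb_{l,j}$. By Eq.~(\ref{eq:decay}), $\tilde\rho_l$ is geometric on $\Z$. Hence
\[
f_l(\theta)=\sum_h\tilde\rho_l(h)e^{\ii h\theta},\qquad c_l(\theta)=b_l(\mu e^{\ii\theta})
\]
are real-analytic and $2\pi$-periodic on $\R$. The first term of Eq.~(\ref{eq:key}) equals
\[
\mu^{m_1+m_2+m_3}\,\tilde\rho_l(j-m_1)\otimes\tilde b_{l,j-m_2}\otimes\tilde b_{l,j-m_3},
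\]
and the other two carry the same factor. Cancel this factor, set $m_3=0$, multiply by $e^{-\ii(m_1\theta_1+m_2\theta_2)}$, and sum over $m_1,m_2\in\Z$. Whenever $\theta_1+\theta_2+\theta_3=0$, this gives
\begin{align}
\sum_l\big\{&f_l(\theta_1)\otimes c_l(\theta_2)\otimes c_l(\theta_3)+c_l(\theta_1)\otimes f_l(\theta_2)\otimes c_l(\theta_3)\nonumber\\
&+c_l(\theta_1)\otimes c_l(\theta_2)\otimes f_l(\theta_3)\big\}=0 .\label{eq:freq}
\end{align}

View the left side as a linear map of the $3q$ vectors $f_l(\theta_i)$. At $\theta_1=\theta_2=\theta_3=0$ it is the map (\ref{eq:terr}) for $B(\mu)$. Its rank is thus at least $q(3d-2)$ for small $\theta_i$, and its kernel has dimension at most $2q$. The kernel contains all arrays $(\tau_{l,i}\,c_l(\theta_i))_{l,i}$ with $\tau_{l,1}+\tau_{l,2}+\tau_{l,3}=0$. These form a space of dimension $2q$, so they exhaust the kernel.

It follows that $f_l(\theta)=\tau_l(\theta)c_l(\theta)$ near zero, for smooth scalar functions satisfying
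\[
\tau_l(\theta_1)+\tau_l(\theta_2)+\tau_l(-\theta_1-\theta_2)=0 .
\]
Evaluating at zero gives $\tau_l(0)=0$. Differentiating in $\theta_1$ and $\theta_2$ gives $\tau_l''=0$. Hence $f_l(\theta)=\kappa_l\,\theta\,c_l(\theta)$ near zero for constants $\kappa_l$, and by analyticity on all of $\R$. Periodicity gives $0=f_l(0)=f_l(2\pi)=2\pi\kappa_lb_l(\mu)$. Therefore $\kappa_l=0$, $f_l\equiv0$ and $\rho_l\equiv0$. \qed

\section{Proofs of Theorems \ref{thm:count} and \ref{thm:indep}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:count}}

We use two published results on vectors $b_1,\dots,b_s\in\C^d$ whose coordinates are algebraically independent over $\mathbb Q$. Almost every real matrix has such columns.

\begin{itemize}
\item[(AH)] The space of cubic forms $\sum_{l\leq s}L_l(v)(v'b_l)^2$, with $L_l$ linear, has dimension $\min\{ds,\binom{d+2}{3}\}$, unless $(d,s)=(5,7)$. This is the cubic case of Alexander and Hirschowitz (1995), in its dual form.
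\item[(CTV)] If $s\leq(d+1)^2/4$, the ideal of the points $b_l$ in projective space is generated by quadrics (and linear forms, if $s<d$). Conca, Trung and Valla (2001) prove the stronger statement that the coordinate ring is Koszul. In particular, each cubic form vanishing at all the $b_l$ is a sum of products $LQ$, with $L$ linear and $Q$ a quadratic form vanishing at all the $b_l$.
\end{itemize}

\emph{Part i).} We first show that a $d\times q$ matrix with algebraically independent entries is nondefective. We have $dq\leq\binom{d+2}3$ and $q\leq(d+1)(d+2)/6\leq(d+1)^2/4$. Thus (CTV) applies, and (AH) gives
\begin{equation}\label{eq:nosyz}
\sum_k(v'z_k)(v'b_k)^2=0\ \text{ for all }v\quad\Longrightarrow\quad z_1=\dots=z_q=0 .
\end{equation}
Let $(u_k,v_k,w_k)_k$ be in the kernel of the map (\ref{eq:terr}). Contracting with $v\otimes v\otimes v$ and using Eq.~(\ref{eq:nosyz}) gives $u_k+v_k+w_k=0$.

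Now exchange the first two tensor factors and subtract. This shows that
\[
F=\sum_k(u_k-v_k)\otimes b_k\otimes b_k
\]
is symmetric in its first two factors, hence fully symmetric. Pair cubic forms with symmetric tensors so that $\langle P,b^{\otimes3}\rangle=P(b)$. By symmetry of $F$, we have $\langle LQ,F\rangle=\sum_kL(u_k-v_k)Q(b_k)$. By (CTV), $F$ therefore annihilates every cubic form vanishing at the $b_k$. So $F=\sum_k\tau_kb_k^{\otimes3}$ for some scalars $\tau_k$, and Eq.~(\ref{eq:nosyz}) gives $u_k-v_k=\tau_kb_k$. In the same way, $u_k-w_k$ is a multiple of $b_k$. As the three vectors sum to zero, each is a multiple of $b_k$. The matrix is nondefective.

Hence some minor $\Delta$ of order $q(3d-2)$ of the map (\ref{eq:terr}) is a nonzero polynomial in the matrix entries. For $|z|\leq1$, $B(z)$ is nondefective if and only if $\Theta(z)$ is, and $\|B_j\|$ decays geometrically. This settles the case $n=0$.

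For $n\geq1$, Assumption \ref{as:rank} can fail only if $\Delta(\Theta_0)=0$, or if
\[
\Delta(\Theta(z))=\Delta(\Theta(\nu z))=0\quad\text{for some }z\neq0\text{ and }\nu\in\{-1,e^{2\pi\ii/3}\}.
\]
For fixed $z\neq0$ and $\nu$, the linear map $\Theta\mapsto(\Theta(z),\Theta(\nu z))$ on complex coefficients is onto. The two equations thus define an algebraic set of codimension two. The union of these sets over the single parameter $z$ lies in an algebraic set of codimension at least one. Its real points have Lebesgue measure zero. Theorem \ref{thm:vol} gives the last assertion of part i).

\emph{Part ii).} Let $B_0$ be real with algebraically independent entries. Write $x_k=v'b_{k,0}$ and $J=\{1,\dots,d+1\}$. Any $d$ columns are linearly independent. So there is $\beta$ with $B_0\beta=0$ and with $\beta_k\neq0$ exactly for $k\in J$.

The number of columns outside $J$ is $q-d-1\geq(d+1)(d+2)/6+1$, which is at least 8 when $d=5$. By (AH), there are linear forms $L_l$, which we may take real, such that
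\[
\sum_{k\in J}\beta_kx_k^3+\sum_{l\notin J}L_l(v)\,x_l^2=0\qquad\text{for all }v .
\]
The forms $\beta_kx_k$, $k\in J$, span all linear forms. Hence $L_l=\sum_{k\in J}\beta_kx_kA_{kl}$ for a real matrix $A$. The matrix
\[
\Sigma=\begin{pmatrix}I&A\\A'&I+A'A\end{pmatrix}
\]
is positive definite, and it satisfies
\begin{equation}\label{eq:orth}
\sum_{k,l}\beta_kx_k\,\Sigma_{kl}\,x_l^2=0\qquad\text{for all }v .
\end{equation}

Let $U_t$ be i.i.d.\ and uniform on the unit ball of $\R^q$. Let $\eta_t$ be i.i.d.\ $\mathcal N(0,I_q)$ and independent of $U$. Let $\F_t$ be generated by $\{U_s,\eta_s;s\leq t\}$. Define
\[
\sigma_{k,t}^2=1+\delta(\Sigma^{1/2}U_t)_k,\qquad \epsilon_{k,t}=\sigma_{k,t}\eta_{k,t},
\]
with $\delta>0$ so small that $\sigma^2_{k,t}\in[1/2,3/2]$. The variances are i.i.d.\ over time, with covariance matrix proportional to $\Sigma$. By Eq.~(\ref{eq:pd}), Assumption \ref{as:vol} holds.

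Conditioning on $U_t$,
\[
\E\big[\beta'\epsilon_t\,e^{\ii v'B_0\epsilon_t}\big]
=\ii\,\E\Big[\Big(\sum_k\beta_kx_k\sigma_{k,t}^2\Big)\exp\Big(-\frac12\sum_lx_l^2\sigma_{l,t}^2\Big)\Big].
\]
Since $\sum_k\beta_kx_k=0$, the first factor is $\delta\,z_1'U_t$ with $z_1=\Sigma^{1/2}(\beta_kx_k)_k$. The second is a function of $z_2'U_t$ with $z_2=\Sigma^{1/2}(x_l^2)_l$. By Eq.~(\ref{eq:orth}), $z_1'z_2=0$. If $z_1\neq0$, reflection across the hyperplane orthogonal to $z_1$ preserves the law of $U_t$, reverses the first factor, and fixes the second. The expectation is therefore zero for every $v$.

By uniqueness of Fourier transforms, $\E[\beta'\epsilon_t|B_0\epsilon_t]=0$. Independence over time gives $\E[\beta'\epsilon_{t-1}|\F_{t-2},B_0\epsilon_{t-1}]=0$. For $X_t=\beta'\epsilon_{t-1}$, this conditioning set contains $\I(t-1)$, whatever $B_1,B_2,\dots$ are. Hence $\mathcal H_0$ holds. \qed

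\subsection{Proof of Theorem \ref{thm:indep}}

We again use two published results.

\begin{itemize}
\item[(MSS)] Let $A$ be a bounded self-adjoint operator on $\ell^2$ with zero diagonal, and let $\delta>0$. The coordinates can be split into finitely many sets such that each corresponding principal submatrix has norm at most $\delta\|A\|$. See Marcus, Spielman and Srivastava (2015), Theorem 6.1, and their Section 1 for the passage from matrices to operators.
\item[(M)] A characteristic function that equals the exponential of a polynomial near zero is Gaussian. This is Marcinkiewicz's theorem; see Kagan, Linnik and Rao (1973), Chapter 1.
\end{itemize}

\emph{Part 1: Filters that have only one shock in common.} Index current and past shocks by $i=(l,j)$, with $\epsilon_i=\epsilon_{l,-j}$ and $j\geq0$. Let $\mathcal L$ be the closed linear span in $L^2$ of the coordinates of $W_0,W_{-1},\dots$, and let $c_i$ be the projection of $\epsilon_i$ on $\mathcal L$. Each $Y\in\mathcal L$ has the expansion $Y=\sum_i\langle Y,c_i\rangle\epsilon_i$.

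The vector $\E[c_{l,j}W_{-m}]$ equals $b_{l,0}$ for $m=j$, and it is zero for $m>j$. By the condition on $B_0$, no two of the $c_i$ are proportional. By the Cauchy--Schwarz inequality and stationarity, $\kappa=\inf_i\|c_i\|>0$.

The Gram matrix of the $c_i$ is the matrix of an orthogonal projection in the orthonormal system $(\epsilon_i)$. Its off-diagonal part is therefore bounded. By (MSS), the indices split into finitely many sets $S$, on each of which
\[
\Big\|\sum_{i\in S}y_ic_i\Big\|^2\geq\frac{\kappa^2}2\sum_{i\in S}y_i^2 .
\]
Fix a target $o=(k,0)$ and let $e=c_o/\|c_o\|$. Since $\sum_i\langle e,c_i\rangle^2=1$, there is a finite set $J\ni o$ with $\sum_{i\notin J}\langle e,c_i\rangle^2\leq\kappa^2/8$. By the Cauchy--Schwarz inequality, each $Y$ in the closed span of $\{c_i;i\in S\setminus J\}$ satisfies $\langle e,Y\rangle^2\leq\|Y\|^2/4$. That span does not contain $c_o$.

List the sets $S\setminus J$ and the singletons of $J\setminus\{o\}$ as $S_1,\dots,S_N$. They cover all indices other than $o$, and none of their closed spans contains $c_o$. Hence there are $Y_1,\dots,Y_N\in\mathcal L$ with
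\begin{equation}\label{eq:filters}
\langle Y_m,c_o\rangle=1,\qquad\langle Y_m,c_i\rangle=0\quad\text{for }i\in S_m .
\end{equation}

\emph{Part 2: The instrument.} For $Y\in\mathcal L$ with $\|Y\|\leq1$, we have $|\E e^{\ii Y}-1|\leq1/2$. So $\mathcal E(Y)=e^{\ii Y}/\E e^{\ii Y}$ is bounded by 2. By independence, for $i=(l,j)$,
\[
\E[\epsilon_i\,\mathcal E(Y)]=\psi_l(\langle Y,c_i\rangle),\qquad
\psi_l(u)=\frac{\E[\epsilon_{l,0}e^{\ii u\epsilon_{l,0}}]}{\E[e^{\ii u\epsilon_{l,0}}]} .
\]
For small real $u$ and $s$, define
\[
\zeta(u,s)=\sum_{A\subseteq\{1,\dots,N\}}(-1)^{N-|A|}\,\mathcal E\Big(uY_1+s\sum_{m\in A}Y_m\Big).
\]
Let $i\in S_m$. By Eq.~(\ref{eq:filters}), for each $A\not\ni m$ the contributions of $A$ and $A\cup\{m\}$ to $\E[\epsilon_i\zeta(u,s)]$ cancel. Thus $\zeta(u,s)$ is uncorrelated with every current or past shock other than $\epsilon_o$. It is also uncorrelated with future shocks. Moreover, $\E[\epsilon_o\zeta(u,s)]$ is the $N$th finite difference of $\psi_k$ at $u$ with step $s$.

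Suppose this difference vanished for all small $u$ and $s$. Then every narrow mollification of $\psi_k$ would have zero $N$th derivative on a fixed neighborhood of the origin. The continuous function $\psi_k$ would thus be a polynomial there. Since $\ii\psi_k$ is the derivative of the log characteristic function, (M) would make $\epsilon_{k,0}$ Gaussian, contrary to assumption.

So the difference is nonzero for some $(u,s)$. A suitable multiple of the real or imaginary part of $\zeta(u,s)$ is then the $k$th coordinate of $\zeta_0$. Repeating this for each $k$ and shifting in time gives Eq.~(\ref{eq:instr}). \qed

\section{Proof of Proposition \ref{prop:test}}\label{app:C}

By Theorem \ref{thm:vol} or \ref{thm:indep}, we may replace $\mathcal H_0^*$ by $\mathcal H_0$. Let $\phi$ be the feature map of the Gaussian kernel on $\ell^2$. It takes values in a separable real Hilbert space, and $\langle\phi(x),\phi(z)\rangle=e^{-\|x-z\|^2/2}$.

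Put $x_t=(\omega(j)^{1/2}V_{t-j})_{j\geq1}$ and $\phi_t=\phi(x_t)$. Let $\widehat\phi_t$ be the version with presample values set to zero. Both have norm one, and
\[
\E\|\widehat\phi_t-\phi_t\|^2\leq\E\|V_0\|^2\sum_{j\geq t}\omega(j)\to0 .
\]
Let $\widetilde\phi_t=\widehat\phi_t-\widehat\Lambda R_t$ be the least squares residual of $\widehat\phi_t$ on $R_t$. By the ergodic theorem, $\widehat\Lambda\to_p\Lambda=\E[\phi_tR_t']\E[R_tR_t']^{-1}$. The $\widetilde\phi_t$ have Gram matrix $MKM$, so
\[
\mathcal S_T=\Big\|T^{-1/2}\sum_tX_t\widetilde\phi_t\Big\|^2,\qquad \frac1T\sum_t\|\widetilde\phi_t\|^2\leq1 .
\]
The nonzero $\widehat\lambda_m$ are the nonzero eigenvalues of $\widehat\Omega=T^{-1}\sum_t\widehat X_t^2\,\widetilde\phi_t\otimes\widetilde\phi_t$.

\emph{Under the null.} The sequence $\chi_t=X_t(\phi_t-\Lambda R_t)$ is a stationary, ergodic, square-integrable martingale difference. By orthogonality of martingale differences, $T^{-1/2}\sum_tX_t(\widehat\phi_t-\phi_t)=o_p(1)$ and $T^{-1/2}\sum_tX_tR_t=O_p(1)$. Hence $\mathcal S_T=\|T^{-1/2}\sum_t\chi_t\|^2+o_p(1)$.

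Let $\lambda_m$ be the eigenvalues of $\Omega=\E[\chi_t\otimes\chi_t]$. The martingale central limit theorem applies to the first $n$ eigen-coordinates, and the remaining ones have mean square $\sum_{m>n}\lambda_m$. Thus $\mathcal S_T\to_d\sum_m\lambda_m\chi^2_{1,m}$. We have $\Omega\neq0$, because $\E[\phi_t-\Lambda R_t]=\E[\phi_t]\neq0$ and the conditional variance of $X_t$ is positive. The limit law therefore has a continuous distribution function, strictly increasing on $(0,\infty)$.

Next, $\max_t|\widehat X_t-X_t|\leq\|\widehat\pi-\pi\|\max_t\|R_t\|=o_p(1)$. It follows that $T^{-1}\sum_t\|\widehat X_t\widetilde\phi_t-\chi_t\|^2=o_p(1)$. With the ergodic theorem, this gives $\widehat\Omega\to_p\Omega$ in trace norm. The ordered eigenvalues then converge in $\ell^1$, and $c_T$ converges to the $1-\alpha$ quantile of the limit law.

\emph{Under the alternative.} Since $\E[X_tR_t]=0$, we have $\mathcal S_T/T\to_p\|\E[X_t\phi_t]\|^2$. Suppose this limit is zero. Taking inner products with $\phi(z)$ gives
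\[
\E\big[X_t\,e^{-\|x_t\|^2/2}\,e^{\langle x_t,z\rangle}\big]=0\qquad\text{for all finitely supported }z .
\]
By uniqueness of Laplace transforms, the signed measure with density $X_te^{-\|x_t\|^2/2}$ vanishes on events determined by finitely many lags of $V$. It therefore vanishes on $\I(t-1)$, which implies $\mathcal H_0$. So the limit is positive under the alternative. By Markov's inequality, $c_T\leq\alpha^{-1}\mathrm{tr}\,\widehat\Omega\leq\alpha^{-1}\max_t\widehat X_t^2=o_p(T)$. Hence $\Pr(\mathcal S_T>c_T)\to1$. \qed

\end{document}
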